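# Efficient Identification in Linear Structural Causal Models with Formulas of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time identification algorithm for linear causal models that strictly subsumes the auxiliary cutset algorithm (ACID). On two classes of graphs it identifies *every* direct effect that has an identification formula of degree $d$, in time polynomial in both the size of the graph and $d$. These are the graphs in which no c-component contains a directed path of two edges, and the graphs whose model has bounded codimension. Earlier methods with such a guarantee are exponential in $d$. On both classes the algorithm also subsumes trek-separation identification, a criterion that is NP-hard to apply even on the first class.

## 1. Introduction

Many questions in the empirical sciences concern what would happen under an intervention, while the available data record only how variables move together. Linear structural causal models (SCMs) connect the two. The analyst states in a graph which direct effects and which confounders may be present. The identification problem asks which effects can then be expressed in terms of the observed covariances.

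Computer algebra answers this question completely (García-Puente et al., 2010), but the best known general bound is polynomial space (Dörfler et al., 2024). Efficient complete algorithms exist when the directed edges form a tree (Gupta & Bläser, 2024; van der Zander, 2026).

For general graphs one relies on sufficient criteria that descend from the instrumental variable (Wright, 1928). They include the half-trek criterion (HTC) (Foygel et al., 2012), conditional auxiliary variables (cAV) and quasi-AV sets (qAVS) (Chen et al., 2017), and instrumental cutsets (IC) (Kumor et al., 2019). The main theorem of Kumor, Cinelli & Bareinboim (2020) states that one polynomial-time algorithm, ACID, subsumes cAV, IC and qAVS.

Two approaches reach further, at a higher cost. Trek-separation identification (TSID) expresses an effect as a ratio of minors of the covariance matrix (Weihs et al., 2018), but finding the minors is NP-hard (Kumor et al., 2019). Hollering et al. (2026) search through all formulas of degree at most $d$, in time $(nd)^{O(d^2\log(nd))}$ for $n$ variables. The degree of a determinantal formula, however, can be proportional to $n$.

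We show that the exponential dependence on the degree can often be removed. Instead of searching for a formula, we move the covariance matrix along a random line and test whether the effect moves as a rational function. Our contributions are:

- We develop Slice-and-Line Identification (SLID), a randomized polynomial-time algorithm that is sound on all acyclic graphs and subsumes ACID. It also finds every effect with a formula of polynomial degree wherever a quantity we call the *excess* is bounded (Theorem 3.5).
- We deduce that SLID subsumes all formulas of polynomial degree on the two classes named in the abstract. On the first class, such formulas may be iterated any number of times (Corollary 3.6).
- We exhibit graphs of the first class on which SLID succeeds, ACID identifies nothing, and every formula has degree at least $(n-1)/2$. We also show that TSID remains NP-hard on this class (Section 4).

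SLID certifies identifiability but does not return an estimand, as ACID and the method of Hollering et al. do. We do not claim that it is complete, or that it subsumes TSID on all graphs.

## 2. Preliminaries

Let $G=(V,D,B)$ be an acyclic mixed graph on $n$ topologically ordered nodes, with directed edges $D$ and bidirected edges $B$. Nodes joined by a bidirected edge are *siblings*. An *antichain* is a set of nodes none of which is a proper ancestor of another.

The parameter space $\Theta$ is the affine space of pairs $\theta=(\Lambda,\Omega)$, where $\Lambda$ is supported on $D$, and $\Omega$ is symmetric and supported on $B$ and the diagonal. The covariance matrix is
$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.$$
We regard the coordinates of $\theta$ as indeterminates and put $F=\mathbb Q(\theta)$. Other points of $\Theta$, and quantities evaluated at them, carry tildes or primes. The *codimension* of the model is $\binom{n+1}2$ minus the rank of the Jacobian of $\Sigma$. It counts the independent equality constraints that the graph implies.

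We identify the variable $X_v$ with the $v$-th unit vector and its error term with $\varepsilon_v=(I-\Lambda)X_v$. Then $\varepsilon_u^T\Sigma\varepsilon_v=\omega_{uv}$.

### 2.1. Formulas and their degree

For $J\subseteq D$, let $\Lambda_J$ be the coefficients of the edges in $J$, and let $K_J=\mathbb Q(\Sigma,\Lambda_J)\subseteq F$.

**Definition 2.1.** *A polynomial $g\in\mathbb Q[\theta]$ is **identifiable given $J$** if $g\in K_J$, and **identifiable** if $g\in K_\emptyset$. It has a **formula of degree $d$ given $J$** if*
$$q(\Sigma,\Lambda_J)\,g=p(\Sigma,\Lambda_J),\qquad q(\Sigma,\Lambda_J)\neq0,$$
*for polynomials $p,q$ of degree at most $d$ in $\Sigma$ and of any degree in $\Lambda_J$. The **degree-$d$ closure** $\mathrm{Cl}_d(G)$ is the least set $J$ that contains every edge whose coefficient has a formula of degree $d$ given $J$.*

This is rational identifiability, the notion that all the criteria above certify. Each step of the HTC solves a linear system whose entries are linear in $\Sigma$, so its output lies in $\mathrm{Cl}_n(G)$.

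### 2.2. Determinantal formulas

The *flow graph* has top nodes $V$ and bottom nodes $V'$. Its edges are $j\to i$ and $i'\to j'$ for each $i\to j\in D$, and $i\to j'$ whenever $i=j$ or $i\leftrightarrow j$.

TSID is the following rule (Weihs et al., 2018, Theorem 3.8). Let $w_0\to v$ be an edge, and let the edges $w_1\to v,\dots,w_\ell\to v$ be identified already. Take $S\subseteq V$ and $T\subseteq V\setminus\{v,w_0\}$ with $|S|=|T|+1$, where $T$ contains no descendant of $v$. Suppose that

- **(T1)** there are $|S|$ vertex-disjoint paths from $S$ to $T'\cup\{w_0'\}$;
- **(T2)** after the edges $w_i'\to v'$ ($0\le i\le \ell$) are deleted, there are not $|S|$ vertex-disjoint paths from $S$ to $T'\cup\{v'\}$.

Then
$$\lambda_{w_0v}=\frac{\det\Sigma_{S,T\cup v}-\sum_{i\ge1}\lambda_{w_iv}\det\Sigma_{S,T\cup w_i}}{\det\Sigma_{S,T\cup w_0}}.\tag{1}$$
So the output of TSID also lies in $\mathrm{Cl}_n(G)$.

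Our running example is built from a bipartite graph $H$ with sides $A_1,A_2$ and an integer $r\ge1$. The graph $G(H,r)$ has roots $P_1\cup P_2\cup\{x\}$, where $|P_1|=|P_2|=r$, and sinks $A_1\cup A_2\cup\{y\}$. Its directed edges are $x\to y$, all edges from $P_1$ to $A_1$, and all edges from $P_2$ to $A_2$. Any two nodes are siblings, except for the edges of $H$ and the pairs $\{a,y\}$ with $a\in A_1$.

Write $G_r$ for the case in which $H$ is complete, $|A_1|=r+1$ and $|A_2|=r$. There, (1) identifies $\lambda_{xy}$ with $S=A_1\cup P_1$ and $T=A_2\cup P_2$.

### 2.3. Mixed components

A *c-component* is a connected component of $(V,B)$. Following Tian (2005), the *mixed component* $G_C$ of a c-component $C$ keeps only the directed edges into $C$ and the bidirected edges inside $C$. For convenience we keep all nodes, even if they become isolated. When a set $J$ is used in a subgraph, we mean those of its edges that lie in the subgraph.

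## 3. Identification along a Line

Suppose first that the model has codimension zero. We can then choose parameters at random and move their covariance matrix along a line. An effect with a formula of degree $d$ becomes a rational function of degree $d$ in a single variable, and $2d+2$ Taylor coefficients reveal this.

In a model with constraints, a random line leaves the model. The next two subsections restrict the parameters so that constraints become linear, without changing what is identifiable. We then state the test and the full algorithm.

### 3.1. Slices

Call a node *solved* if all of its incoming edges lie in $J$. Roots are always solved.

In $G(H,r)$ with $J=\emptyset$, the unsolved nodes are the sinks. If we hold fixed every covariance that involves a root, the covariances among sinks become quadratic in the remaining parameters. The following definitions generalize this.

**Definition 3.1.** *A nonempty set $Q\subseteq V$ is **closed** if every unsolved node in $Q$ is a sibling of every unsolved node outside $Q$. The **blocks** of $(G,J)$ are the connected components of the graph on the unsolved nodes in which non-siblings are adjacent. A **query** on $Q$ is a direct or total effect that involves only edges in $J$ and edges into $Q$.*

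Every block is closed, and so are $V$ and the set of all unsolved nodes, if there are any. Gupta & Bläser (2024) use a similar splitting for trees.

Fix a closed set $Q$. Let $Q_0$ consist of the nodes of $Q$ that have no proper ancestor in $Q$. Let $J'$ be $J$ together with all edges into $V\setminus Q$.

**Definition 3.2.** *The **slice** of $Q$ is the affine space*
$$\mathcal S=\{\tilde\theta\in\Theta:\ \tilde\Lambda_{J'}=\Lambda_{J'},\ \ \tilde\Omega X_w=(I-\tilde\Lambda)^T\Sigma\varepsilon_w\ \text{ for all }w\notin Q\}.$$
*It is defined over the field $k$ generated by $\Lambda_{J'}$ and the entries of the vectors $\Sigma\varepsilon_w$, $w\notin Q$.*

We call $\theta$ a *generic point* of an affine space over $k$ if it lies in that space and its affine coordinates there are algebraically independent over $k$.

**Theorem 3.1.** *Let $Q$ be closed.*

*(a) $\theta$ is a generic point of $\mathcal S$ over $k$.*

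*(b) Every entry of $\Sigma$ is an affine function of $\Sigma_{QQ}$ with coefficients in $k$.*

*(c) On $\mathcal S$, the entries of $\tilde\Sigma_{Q_0Q_0}$ are polynomials of degree at most two.*

*(d) A query on $Q$ is identifiable given $J$ if and only if it lies in $k(\Sigma_{QQ})$.*

### 3.2. Flattening a slice

If $H$ is dense, the covariances among the sinks of $G(H,r)$ can obey many nonlinear constraints. Quadratic maps allow us to remove all of them at once.

Let $\mathcal T$ be the direction space of $\mathcal S$ over $F$. Let $\varphi$ and $f$ be the maps on $\mathcal S$ that list the upper triangles of $\tilde\Sigma_{QQ}$ and $\tilde\Sigma_{Q_0Q_0}$. They have $n_Q=\binom{|Q|+1}2$ and $n_0=\binom{|Q_0|+1}2$ entries. Write $\varphi'$ and $f'$ for their derivatives at $\theta$, as linear maps on $\mathcal T$. Write $f''$ for the constant second derivative of $f$.

**Definition 3.3.** *The **stress space** and the **stress kernel** are*
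$$\mathcal N=\{s\in F^{n_0}: s^Tf'=0\},\qquad \mathcal K=\{\delta\in\mathcal T: s^Tf''(\delta,\cdot)=0\text{ for all }s\in\mathcal N\}.$$
*The **excess** of $Q$ is*
$$\kappa=(n_Q-\operatorname{rank}\varphi')-(n_0-\operatorname{rank}f').$$

The excess counts the constraints on $\Sigma_{QQ}$ within the slice, apart from those on $\Sigma_{Q_0Q_0}$. Two cases follow directly from the definition:

- **(E1)** If $Q$ is an antichain, then $\kappa=0$, however many constraints the model has.
- **(E2)** If $J=\emptyset$ and $Q=V$, then $\kappa$ is at most the codimension of the model.

**Theorem 3.2.** *There is a field $k_1$ with $k\subseteq k_1\subseteq k(\Sigma_{QQ})$ such that:*

*(a) $\mathcal L=\theta+\mathcal K$ is defined over $k_1$, and $\theta$ is a generic point of it.*

*(b) $\varphi$ maps $\mathcal L$ into $\mathcal Y=(f(\theta)+f'\mathcal K)\times F^{\,n_Q-n_0}$, an affine space defined over $k_1$.*

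*(c) $\dim\mathcal Y=m+\kappa$, where $m\ge1$ is the rank of $\varphi'$ on $\mathcal K$.*

Stresses and their common kernel come from global rigidity (Connelly, 2005; Gortler et al., 2010). Király et al. (2015) apply stresses to matrix completion. Garamvölgyi (2023) uses the kernel to certify that single distances are determined, and notes that the idea extends to other quadratic maps. Part (b) is an instance of the linearity of the fibers of the Gauss map (Griffiths & Harris, 1979). We use the kernel to build a space in which a line can be drawn.

### 3.3. The line test

When $\kappa=0$, the image of $\mathcal L$ is dense in $\mathcal Y$, and we can follow a line in $\mathcal Y$. In general we move $m$ coordinates along a line and let the other $\kappa$ follow. A polynomial in $\Sigma$ then becomes a polynomial in only $\kappa+1$ variables.

Lifting a solution along a line by power series is a standard device in polynomial system solving (Giusti et al., 2001; Schost, 2003). We lift only the one solution that we know.

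---

**Algorithm 1 – TEST$(G,J,Q,d)$:** given a closed set $Q$ and a bound $c$ on the excess, accepts some of the queries on $Q$.

1. Replace $\theta$ by random integers. Compute $\mathcal T,\mathcal N,\mathcal K,m,\kappa$. If $\kappa>c$, accept nothing.
2. Choose entries $u_1,\dots,u_m$ of $\varphi$ and vectors $\delta_1,\dots,\delta_m\in\mathcal K$ such that the matrix of directional derivatives $A=(\partial_{\delta_j}u_i)$ is invertible.
3. Choose further entries $\eta_1,\dots,\eta_\kappa$ that complete $u$ to coordinates on $\mathcal Y$. Put $\eta_0=u_1$ and $R=\binom{d+\kappa+1}{d}$.
4. Draw random integers $a_2,\dots,a_m$ and put $a_1=1$. Modulo $t^{2R}$, compute the series $\theta(t)=\theta+\sum_j\xi_j(t)\delta_j$ with $\xi(0)=0$ and $u(\theta(t))=u(\theta)+ta$.
5. Let $\mathcal V$ be the span, modulo $t^{2R}$, of the $R$ monomials of degree at most $d$ in $\eta_0(\theta(t)),\dots,\eta_\kappa(\theta(t))$.
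6. Accept a query $g$ if its derivative vanishes on $\ker\varphi'$ and
$$\dim\big(\mathcal V+g(\theta(t))\,\mathcal V\big)<2\dim\mathcal V.$$

---

**Theorem 3.3.** *For any $b\ge1$, Algorithm 1 can be run with a number of bit operations polynomial in $n$, $b$ and $\binom{d+c+1}{d}$, so that the following hold with probability at least $1-2^{-b}$.*

*(a) Every accepted query is identifiable given $J$.*

*(b) If $\kappa\le c$, every query with a formula of degree $d$ given $J$ is accepted.*

The first condition in step 6 is the usual Jacobian test, which shows only that $g$ has finitely many possible values. The second condition certifies that it has exactly one.

### 3.4. The SLID algorithm

Passing to a mixed component removes directed paths, so more blocks become antichains. The first half of the next theorem is Tian's (2005) decomposition. The second half shows that it costs only a linear factor in the degree.

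**Theorem 3.4.** *Let $e$ be an edge into a c-component $C$. If $\lambda_e$ is identifiable given $J$ in $G_C$, then it is so in $G$. If it has a formula of degree $d$ given $J$ in $G$, then it has one of degree $2nd$ given $J$ in $G_C$.*

Every graph also has a part on which the excess vanishes. The *frontier* consists of the nodes all of whose proper ancestors are solved. It is closed under taking ancestors, and its unsolved nodes form an antichain.

---

**Algorithm 2 – SLID$(G,d)$:** given a bound $c$ on the excess, returns a set of identifiable edges.

1. Let $J$ consist of the output of ACID and the edges accepted by TEST$(G,\emptyset,V,d)$.
2. For each graph $G^*$ among $G$ and its mixed components:
   - for each block $Q$ of $(G^*,J)$, run TEST$(G^*,J,Q,2nd)$;
   - run TEST with degree $2nd$ on the subgraph induced by the frontier of $(G^*,J)$, taking for $Q$ its unsolved nodes, if there are any.
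3. Add all accepted edges to $J$. If $J$ has grown, go to step 2. Otherwise return $J$.

---

**Theorem 3.5.** *For each fixed $c\ge0$, SLID runs in time polynomial in $n$, $d$ and $b$. With probability at least $1-2^{-b}$, its output $J$ has the following properties.*

*Every edge in $J$ is identifiable, and $J$ contains every edge identified by ACID, hence by cAV, IC or qAVS. Moreover, no edge $e\notin J$ satisfies any of these conditions:*

1. *$\lambda_e$ has a formula of degree $d$ given $J$, and the block containing the head of $e$ in its mixed component has excess at most $c$.*
2. *$\lambda_e$ has a formula of degree $d$ given $J$ that uses only covariances among frontier nodes.*
3. *$\lambda_e$ has a formula of degree $d$ given $\emptyset$, and the model has codimension at most $c$.*

**Corollary 3.6.** *With the same probability:*

*(a) Suppose that no c-component contains a directed path $u\to v\to w$, or that for the output of ACID every block of every mixed component is an antichain. Then $J\supseteq\mathrm{Cl}_d(G)$, already for $c=0$. With $d=n$, SLID subsumes every sequence of HTC and TSID steps.*

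*(b) If the model has codimension at most $c$, then with $d=n^2$ SLID subsumes every sequence of TSID steps.*

The first hypothesis in (a) leaves the depth of $G$, its in-degrees and the sizes of its c-components unrestricted. It covers every system in which treatments affect outcomes, treatments and outcomes are confounded in any pattern, and instruments unconfounded with both may affect either.

Total effects are queries too. By Theorem 3.3, one call of TEST certifies every total effect with a formula of degree $d$ if the model has codimension at most $c$. The same holds if the nodes left unsolved by SLID form an antichain in $G$. The individual edges of the effect need not be identifiable.

## 4. Separation from Earlier Methods

The graphs $G(H,r)$ have no directed path of two edges, so Corollary 3.6(a) applies to them. They show that the improvement over ACID is strict, and that no search among formulas of bounded degree can match it.

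**Theorem 4.1.** *Let $r\ge2$. The graph $G_r$ has $n=4r+3$ nodes, and its model has codimension zero. ACID identifies none of its edges, and $\mathrm{Cl}_{2r}(G_r)=\emptyset$. However, $x\to y$ lies in $\mathrm{Cl}_{2r+1}(G_r)$, so SLID identifies it with $d=n$.*

Running TSID directly is not an efficient substitute either.

**Theorem 4.2.** *Given $H$ and $r$, it is NP-hard to decide whether TSID identifies $x\to y$ in $G(H,r)$.*

There is no conflict with Corollary 3.6. SLID accepts whenever suitable minors exist, but it may also accept an identifiable edge when they do not.

## 5. Conclusion

The subsumption theorem for ACID concerns three particular criteria. We have extended it, wherever the excess is bounded, to all identification formulas of polynomial degree, including those of an NP-hard criterion. We leave open whether the bound on the excess can be removed for TSID, and whether the test can be derandomized.

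## A. Appendix

Section A.1 treats slices, A.2 the line test, A.3 the main theorem, and A.4 the separations. All fields have characteristic zero. We use four standard facts.

- **(F1)** *Jacobian criterion.* The transcendence degree of a family of rational functions equals the rank of its Jacobian. The $k$-linear derivations of a finitely generated field $L$ form an $L$-vector space of dimension $\operatorname{trdeg}_kL$.
- **(F2)** Let $K\subseteq L$, and let $a$ be a family of indeterminates over $L$. Then $K(a)\cap L=K$. If $K$ is algebraically closed in $L$, then $K(a)$ is algebraically closed in $L(a)$.
- **(F3)** If $K\subseteq L$ and $g\in L\setminus K$, then some $K$-automorphism of the algebraic closure of $L$ moves $g$.
- **(F4)** *Wronskian criterion* (Kaplansky, 1957). In a field with a derivation $\partial$, the dimension of the span of $h_1,\dots,h_s$ over the constants equals the rank of $(\partial^jh_i)_{i,\,0\le j<s'}$, for any $s'\ge s$.

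### A.1. Slices and stresses

**Proof of Theorem 3.1.**

(a) Let $\psi$ be the polynomial map that lists $\Lambda_{J'}$ and the vectors $\Sigma\varepsilon_w$ for $w\notin Q$. Since $\tilde\Sigma\tilde\varepsilon_w=(I-\tilde\Lambda)^{-T}\tilde\Omega X_w$, we have
$$\mathcal S=\{\tilde\theta:\psi(\tilde\theta)=\psi(\theta)\}.$$
Take a polynomial over $k$ that vanishes at $\theta$. After clearing denominators, it has the form $P(\psi(\theta),\cdot)$ with $P$ a polynomial over $\mathbb Q$. Now $P(\psi(\theta),\theta)=0$ is an identity in the indeterminates $\theta$. Substituting $\tilde\theta\in\mathcal S$ gives $P(\psi(\theta),\tilde\theta)=0$. So the polynomial vanishes on all of $\mathcal S$, as required.

(b) The vectors $X_v$ ($v\in Q$) and $\varepsilon_w$ ($w\notin Q$) form a unitriangular basis with entries in $k$. The Gram matrix of $\Sigma$ in this basis consists of $\Sigma_{QQ}$ and elements of $k$. Changing back to the standard basis proves (b). It also shows that $k(\Sigma_{QQ})=K_{J'}$.

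(c) Let $p$ be a parent of a node in $Q_0$. Neither $p$ nor any of its ancestors lies in $Q$. Hence $X_p$ is a $k$-linear combination of vectors $\varepsilon_w$ with $w\notin Q$, and so $\tilde\Sigma X_p=\Sigma X_p\in k^n$ throughout $\mathcal S$. For $u,v\in Q_0$, expanding $\tilde\omega_{uv}=\tilde\varepsilon_u^T\tilde\Sigma\tilde\varepsilon_v$ therefore gives
$$\tilde\sigma_{uv}=\tilde\omega_{uv}+\sum_p\tilde\lambda_{pu}\sigma_{pv}+\sum_q\tilde\lambda_{qv}\sigma_{uq}-\sum_{p,q}\tilde\lambda_{pu}\tilde\lambda_{qv}\sigma_{pq}.\tag{2}$$

(d) One direction is the inclusion $K_J\subseteq K_{J'}$. For the other, suppose that a query $g$ lies in $K_{J'}\setminus K_J$. Applying an automorphism from (F3) to $\theta$ gives a point $\theta'\in\Theta$ with
$$\Sigma'=\Sigma,\qquad\Lambda'_J=\Lambda_J,\qquad g(\theta')\ne g.$$

Let $\Lambda''$ take its columns in $Q$ from $\Lambda'$ and its other columns from $\Lambda$. Put $\Omega''=(I-\Lambda'')^T\Sigma(I-\Lambda'')$. A solved node has the same column in $\Lambda$, $\Lambda'$ and $\Lambda''$.

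Let $u\neq v$ be non-siblings. Since $Q$ is closed, the unsolved nodes among $u,v$ lie all inside $Q$ or all outside it. So $\omega''_{uv}$ equals $\omega'_{uv}$ or $\omega_{uv}$, and both are zero. Thus $\theta''\in\Theta$, with $\Sigma''=\Sigma$ and $\Lambda''_{J'}=\Lambda_{J'}$.

A formula for $g$ given $J'$ is a polynomial identity on $\Theta$. Evaluating it at $\theta''$ gives $g(\theta'')=g$. But $g$ involves only edges in $J$ and edges into $Q$, so $g(\theta'')=g(\theta')$. This is a contradiction. □

**Proof of Theorem 3.2.** By Theorem 3.1(a), $F=k(z)$, where $z$ are the affine coordinates of $\theta$ on $\mathcal S$. Each $\xi\in\mathcal T$ defines a $k$-linear derivation $\partial_\xi$ of $F$, and every such derivation arises in this way.

*The field $k_1$.* Consider the polynomial relations over $k$ among the entries of $f(\theta)$. By the chain rule, their gradients at $f(\theta)$ lie in $\mathcal N$. A variety is smooth at its generic point, so these gradients span a space of dimension $n_0-\operatorname{trdeg}_kk(f(\theta))$. By (F1), this number is $\dim\mathcal N$.

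So $\mathcal N$ is spanned by vectors over $k(f(\theta))$, and its reduced row echelon basis has entries in that field. Let $k_1$ be generated over $k$ by these entries. Below, $s$ ranges over this basis.

(a) Differentiating $s^Tf'=0$ gives
$$(\partial_\xi s)^Tf'+s^Tf''(\xi,\cdot)=0\qquad\text{for all }\xi\in\mathcal T.\tag{3}$$
For $\delta\in\mathcal K$, this says that $\partial_\delta s\in\mathcal N$. This vector vanishes in all pivot positions, so $\partial_\delta s=0$. Therefore $\partial_\delta$ kills $k_1$, and (F1) gives $\operatorname{trdeg}_{k_1}F\ge\dim\mathcal K$.

Since $f$ is quadratic, its derivative at $\tilde\theta$ is $f'+f''(\tilde\theta-\theta,\cdot)$. Hence $\mathcal L$ is the set of points of $\mathcal S$ at which every $s$ annihilates the derivative of $f$. These are affine equations over $k_1$. As $\theta\in\mathcal L$ and $F=k_1(\theta)$, the bound on the transcendence degree shows that $\theta$ is generic in $\mathcal L$.

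(b) We first note that
$$\text{if }\zeta\in\mathcal T\text{ and }(\partial_\xi s)^Tf'\zeta=0\text{ for all }s\text{ and }\xi,\text{ then }\zeta\in\mathcal K.\tag{4}$$
This follows from (3) and the symmetry of $f''$.

Let $\delta,\delta'\in\mathcal K$, and let $\xi$ be a coordinate direction. Apply $\partial_\delta$ to (3), use $\partial_\delta s=0$, and evaluate at $\delta'$:
$$(\partial_\delta\partial_\xi s)^Tf'\delta'+(\partial_\xi s)^Tf''(\delta,\delta')=0.$$
The commutator of $\partial_\delta$ and $\partial_\xi$ is a derivation $\partial_\chi$. Since $\partial_\delta s=0$, we have $\partial_\delta\partial_\xi s=\partial_\chi s$. By (3), the first term therefore equals $-s^Tf''(\chi,\delta')$, which is zero. So the second term vanishes, and by linearity it vanishes for all $\xi\in\mathcal T$.

The vector $f''(\delta,\delta')$ is annihilated by $\mathcal N$, so it equals $f'\zeta$ for some $\zeta\in\mathcal T$. By (4), $\zeta\in\mathcal K$. Consequently
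$$f(\theta+\delta)=f(\theta)+f'\delta+\tfrac12f''(\delta,\delta)\in f(\theta)+f'\mathcal K.$$
The affine hull of $f(\mathcal L)$ contains the tangent directions $f'\mathcal K$, so it equals $f(\theta)+f'\mathcal K$. It is defined over $k_1$ because $f$ and $\mathcal L$ are.

(c) By (4), $\ker\varphi'\subseteq\ker f'\subseteq\mathcal K$. Hence
$$m=\dim\mathcal K-\dim\ker\varphi',\qquad\dim\mathcal Y=\dim\mathcal K-\dim\ker f'+n_Q-n_0.$$
Their difference is $\kappa$, by rank–nullity on $\mathcal T$. Finally, for $v\in Q$ the direction of $\omega_{vv}$ lies in $\mathcal T$, and by (2) it lies in $\mathcal K$. It changes $\sigma_{vv}$, so $m\ge1$. □

### A.2. The line test

We need the field form of Bertini's theorem (Zariski, 1941), known as the Zariski–Matsusaka lemma. We recall its classical proof.

**Lemma A.1.** *Let $K$ be algebraically closed in a finitely generated extension $L$. Let $u,v\in L$ be algebraically independent over $K$, and let $a$ be an indeterminate. Then $K(a,u-av)$ is algebraically closed in $L(a)$.*

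*Proof.* Adjoin indeterminates $a_1,a_2,\dots$ to obtain fields $K'\subseteq L'$. By (F2), $K'$ is algebraically closed in $L'$. Put $w_i=u-a_iv$, and let $E_i$ be the algebraic closure of $K'(w_i)$ in $L'$.

Each $E_i(v)$ lies between $K'(u,v)$ and its algebraic closure in $L'$. That is a finite separable extension, so it has finitely many intermediate fields. Hence $E_i(v)=E_j(v)$ for some $i\ne j$.

Now $E_i(v)=E_i(w_j)$, and $w_j$ is transcendental over $E_i$. By (F2), $K'(w_j)$ is algebraically closed in this field, which contains $E_j$. So $E_j=K'(w_j)$. Intersecting with $L(a_j)$ and using (F2) again proves the claim. □

**Proof of Theorem 3.3.** We first analyze the run in which $\theta$ and $a_2,\dots,a_m$ are indeterminates. We may assume $\kappa\le c$.

*A derivation along the line.* Put $K=k(\Sigma_{QQ})=k_1(\Sigma_{QQ})$, and let $L$ be the algebraic closure of $K$ in $F$. By (F1), the first condition in step 6 holds exactly when $g\in L$. This is necessary for identifiability given $J$, so assume $g\in L$.

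By Theorem 3.2(a), $F$ is purely transcendental over $k_1$, so $k_1$ is algebraically closed in $L$. By (F1), $u_1,\dots,u_m$ is a transcendence basis of $L$ over $k_1$. Let $\partial$ be the unique derivation of $L(a)$ that kills $k_1(a)$ and satisfies $\partial u_i=a_i$.

We claim that its field of constants is
$$E=k_1(a,\ u_2-a_2u_1,\ \dots,\ u_m-a_mu_1).$$
Clearly $\partial$ kills $E$. Since $L(a)$ has transcendence degree one over $E$ and $\partial u_1=1$, every constant is algebraic over $E$. Applying Lemma A.1 successively to the pairs $(u_i,u_1)$, for $i=2,\dots,m$, shows that $E$ is algebraically closed in $L(a)$. This proves the claim. In particular, all constants lie in $K(a)$.

*The series are Taylor series.* Since $A$ is invertible, the series $\theta(t)$ exists and is unique. It is a point of $\mathcal L$ with coordinates in $F(a)[[t]]$. By Theorem 3.2(a), evaluation at $\theta(t)$ is therefore a $k_1$-algebra homomorphism on $k_1[\theta]$. It is the identity modulo $t$, so it extends to a homomorphism $F(a)\to F(a)[[t]]$ that fixes $a$.

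On $k_1(a,u)$, this homomorphism agrees with the Taylor homomorphism $h\mapsto\sum_j\partial^jh\,t^j/j!$. The two then agree on all of $L(a)$, because a simple root of a polynomial has at most one lift to a power series root.

Let $\mathcal W$ be the $E$-span of the monomials of degree at most $d$ in $\eta_0,\dots,\eta_\kappa$. By (F4), the two dimensions in step 6 are $\dim_E(\mathcal W+g\mathcal W)$ and $\dim_E\mathcal W$. So $g$ is accepted if and only if
$$qg=p\quad\text{for some }p,q\in\mathcal W\text{ with }q\neq0.\tag{5}$$

*Part (a).* If (5) holds, then $g\in K(a)\cap F=K$. By Theorem 3.1(d), $g$ is identifiable given $J$.

*Part (b).* By Theorems 3.1(b) and 3.2(b), each entry of $\Sigma$ is affine in $(u,\eta_1,\dots,\eta_\kappa)$ over $k_1$. Each $u_i=(u_i-a_iu_1)+a_i\eta_0$ is affine in $\eta_0$ over $E$. Also $\Lambda_J\subseteq k\subseteq E$. So the numerator and denominator of any formula of degree $d$ lie in $\mathcal W$, and (5) holds.

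*Size of the intermediate expressions.* Put $R_c=\binom{d+c+1}{d}$. Call an integer polynomial *small* if its degree and the logarithm of the $\ell_1$-norm of its coefficients are polynomially bounded in $n$ and $R_c$. The entries of $\Sigma$ and the queries are small. So is any determinant of polynomial size with small entries.

Steps 1–3 consist of a bounded number of rank and kernel computations. In each, choose the lexicographically first maximal nonsingular submatrix, and write a kernel basis in terms of minors by Cramer's rule. The resulting bases of $\mathcal T$, $\mathcal N$, $\mathcal K$ and $\ker\varphi'$ have small entries. Take the $\delta_j$ from the basis of $\mathcal K$.

For step 4, write
$$u\Big(\theta+\sum_j\xi_j\delta_j\Big)-u(\theta)=A\xi+\sum_{i=2}^{2n}U_i(\xi),$$
with $U_i$ homogeneous of degree $i$. Put $\Delta=\det A$, $\xi=\Delta\zeta$ and $t=\Delta^2\tau$. This rescaling of $t$ changes no rank. The equation to be solved becomes
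$$\zeta=\tau\operatorname{adj}(A)\,a-\operatorname{adj}(A)\sum_{i\ge2}\Delta^{i-2}U_i(\zeta).$$
It determines the coefficients of $\zeta$ one at a time, without division.

Unrolling the recursion expresses the coefficient of $\tau^j$ as a sum over plane trees with $j$ leaves and no unary nodes. There are $2^{O(j)}$ such trees, and each contributes a contraction of fewer than $2j$ tensors of small total norm and degree. For $j<2R$, the coefficient is therefore small. So are the entries of the matrices in step 6.

*Specialization.* The product of all chosen pivot minors, over all $O(n^2)$ queries, is a nonzero small polynomial. Wherever it does not vanish, the numerical run makes the same choices and finds the same ranks as the symbolic run.

Draw the integers from a range whose size is $2^b$ times a polynomial bound on the degree of this product. By the Schwartz–Zippel lemma, the product vanishes with probability at most $2^{-b}$. If an unlucky draw makes a step impossible, we accept nothing.

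No polynomial in $\theta$ is ever expanded. Derivatives and truncated series are evaluated by matrix arithmetic, using $(I-\Lambda)^{-1}=\sum_{i<n}\Lambda^i$. All integers involved have polynomial length, which gives the stated running time. □

### A.3. The main theorem

**Proof of Theorem 3.4.** Let $\hat\Sigma$ be the covariance matrix of $G_C$, with new indeterminates $\nu_w=\hat\sigma_{ww}$ as the variances of the nodes $w\notin C$. For $U\subseteq V$, let $E_U$ be the matrix with columns $\varepsilon_v$ ($v\in U$), and put
$$\Pi_U=E_U(E_U^T\Sigma E_U)^{-1}E_U^T=E_U\,\Omega_{UU}^{-1}E_U^T.$$
Since no bidirected edge leaves $C$,
$$\Sigma^{-1}=\Pi_C+\Pi_{V\setminus C},\qquad\hat\Sigma^{-1}=\Pi_C+\Gamma.$$
Here $\Gamma$ is diagonal, with entries $1/\nu_w$ outside $C$ and $0$ on $C$.

For the first claim, apply Gram–Schmidt to $X_1,\dots,X_n$ in the inner product $\Sigma$, without normalizing. The resulting vectors $r_v$ have entries in $\mathbb Q(\Sigma)$. The same vectors arise from $\varepsilon_1,\dots,\varepsilon_n$, because the two bases differ by a unitriangular matrix.

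Errors inside $C$ are orthogonal to errors outside $C$. By induction, each $r_v$ is therefore a combination of errors from its own side. So the $r_v$ with $v\in C$ span the column space of $E_C$.

The matrix $\Pi_C$ depends only on this space and on $\Sigma$, so its entries lie in $\mathbb Q(\Sigma)$. Hence the entries of $\hat\Sigma$ lie in $\mathbb Q(\Sigma,\nu)$. If $\lambda_e$ is identifiable given $J$ in $G_C$, it thus lies in $K_J(\nu)\cap F=K_J$.

For the second claim, let $\theta_{\rm out}$ be the parameters of $G$ that do not occur in $G_C$. Let $N$ be diagonal, with entries $\hat\sigma_{ww}$ outside $C$ and $1$ on $C$. Put
$$M=\hat\Sigma\Sigma^{-1}N=N-\hat\Sigma\,\Gamma N+\hat\Sigma\,\Pi_{V\setminus C}N.$$
The matrix $\Gamma N$ is constant, so the entries of $M$ have degree at most two in $\hat\Sigma$ over $\mathbb Q(\theta_{\rm out})$. In
$$\Sigma=N\operatorname{adj}(M)\,\hat\Sigma\,/\det M,$$
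the numerators and the denominator therefore have degree at most $2n$.

Substitute this into a formula of degree $d$. Multiply by $(\det M)^d$ and clear the denominators in $\theta_{\rm out}$. We obtain an identity $q^*\lambda_e=p^*$ with $q^*\ne0$, of degree at most $2nd$ in $\hat\Sigma$.

The indeterminates $\theta_{\rm out}$ are independent of the parameters of $G_C$. So we may compare the coefficients of a monomial in $\theta_{\rm out}$ whose coefficient in $q^*$ is nonzero as a function of those parameters. This gives the required formula. □

**Proof of Theorem 3.5.** There are at most $|D|+1$ rounds, and hence $O(n^4)$ calls of TEST. Give each call fresh randomness and failure probability $2^{-b}$ divided by a bound on the number of calls. Since $\binom{2nd+c+1}{c+1}\le(2nd+1)^{c+1}$, the total time is polynomial. Assume from now on that no call fails.

ACID is sound, runs in polynomial time, and subsumes cAV, IC and qAVS (Kumor et al., 2020, Theorems A.2, A.3 and 3.5). Each edge added by TEST is identifiable given the current $J$ in the graph on which the test was run.

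A frontier is closed under taking ancestors, so the covariance matrix of the subgraph it induces is a submatrix of the full one. Together with Theorem 3.4, this shows that each added edge is identifiable given $J$ in $G$. By induction, all edges in $J$ are identifiable.

Now let $J$ be the output, and let $e\notin J$. The last round was run with this $J$ and did not accept $e$. We show that each condition leads to a contradiction.

1. By Theorem 3.4, $\lambda_e$ has a formula of degree $2nd$ given $J$ in its mixed component. By Theorem 3.3(b), the call on its block accepts it.
2. The formula involves only $\Lambda_J$ and parameters of the frontier subgraph of $G$, so $e$ belongs to that subgraph. Edges of $J$ outside the subgraph can be removed from the formula by comparing coefficients, as above. The unsolved frontier nodes form a closed antichain in the subgraph. By (E1) and Theorem 3.3(b), the frontier call accepts $e$.
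3. By (E2) and Theorem 3.3(b), step 1 accepts $e$. □

**Proof of Corollary 3.6.**

(a) We show that, for the final $J$, every block of every mixed component is an antichain. Under the second hypothesis this is immediate, because blocks only shrink or split as $J$ grows.

Under the first hypothesis, let $v\in C$ have a child in $C$. Then $v$ has no parent in $C$. In $G_C$, its parents $p$ are roots without siblings. So $v$ lies in the frontier of $G_C$, and $\lambda_{pv}=\hat\sigma_{pv}/\hat\sigma_{pp}$. The frontier call in $G_C$ therefore solves $v$. All nodes that remain unsolved are sinks of $G_C$, and they form an antichain.

By (E1) and condition 1 of Theorem 3.5, $J$ contains every edge that has a formula of degree $d$ given $J$. Hence $J\supseteq\mathrm{Cl}_d(G)$.

(b) Formula (1) is linear in the previously identified coefficients, and these all belong to edges into the same node $v$. By induction, the first $i$ coefficients identified at $v$ have formulas of degree $in$ given $\emptyset$, with a common denominator. Since $i<n$, condition 3 applies with $d=n^2$. □

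### A.4. Separations

**Lemma A.2.** *TSID identifies $x\to y$ in $G(H,r)$ if and only if $H$ has a complete bipartite subgraph with $r+1$ nodes in $A_1$ and $r$ nodes in $A_2$.*

*Proof.* The node $y$ is a sink with one parent, so previously identified edges play no role. Call the flow graph without the edge $x'\to y'$ the *reduced graph*.

Suppose $Y_1\subseteq A_1$ and $Y_2\subseteq A_2$ span such a subgraph. Put $S=Y_1\cup P_1$ and $T=Y_2\cup P_2$. Bidirected edges match $Y_1$ to $P_2\cup\{x\}$ and $P_1$ to $Y_2$, which gives (T1). In the reduced graph, every path from $S$ to $T'\cup\{y'\}$ meets $P_1\cup P_2'$. This set has $2r<|S|$ nodes, which gives (T2).

Conversely, let $S,T$ satisfy (T1) and (T2). By (T1), there are $|S|-1$ disjoint paths from $S$ to $T'$. They avoid $y'$, so they lie in the reduced graph. By (T2) and Menger's theorem, some set $Z$ of at most $|S|-1$ nodes separates $S$ from $T'\cup\{y'\}$ in that graph. So $Z$ consists of exactly one node from each path, and $y'\notin Z$.

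Let $Y_1$ be the set of top nodes that can be reached from $S$ while avoiding $Z$. Let $Y_2'$ be the set of bottom nodes from which $T'\cup\{y'\}$ can be reached while avoiding $Z$. No edge leads from $Y_1$ to $Y_2'$. Since $y'\in Y_2'$, it follows that $Y_1\subseteq A_1$.

Split $Z$ into its top and bottom parts. From $S\subseteq Y_1\cup Z_{\rm top}$ we get
$$|Y_1|\ge|Z_{\rm bot}|+1.$$
In particular $Y_1\neq\emptyset$, which forces $Y_2\subseteq A_2\cup\{y\}$ and $P_1\subseteq Z_{\rm top}$.

The $r$ paths through $P_1$ continue to distinct nodes of $Y_2'\setminus\{y'\}$, so $|Y_2\cap A_2|\ge r$. The nodes of $P_2'$ have edges into $Y_2'$ but do not belong to it, so $P_2'\subseteq Z_{\rm bot}$. Hence $|Y_1|\ge r+1$. No node of $Y_1$ is a sibling of a node of $Y_2\cap A_2$, so these two sets span a complete bipartite subgraph of $H$. □

**Proof of Theorem 4.1.** Every node of $G_r$ is a root or has a root as a parent, and every root is a sibling of every other node. ACID admits a candidate instrument only if its unremoved ancestors avoid the target and the target's siblings. At the start no ancestors have been removed, so every candidate set is empty. No cutset is formed, no edge is identified, and ACID stops.

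Next we compute the kernel of the Jacobian of $\Sigma$. Perturb the coefficients $\Lambda_{P_1A_1}$, $\Lambda_{P_2A_2}$ and $\lambda_{xy}$ by $\alpha$, $\beta$ and $\gamma$. With $\Sigma$ fixed, the perturbation of $\Omega$ is determined, and it must vanish on non-sibling pairs. Since $X_p^T\Sigma\varepsilon_v=\omega_{pv}$ for a root $p$, this means
$$\alpha^T\Omega_{P_1A_2}+\Omega_{A_1P_2}\beta=0,\qquad\alpha^T\Omega_{P_1y}+\Omega_{A_1x}\gamma=0.$$

Put $M=\Omega_{P_1A_2}$ and $\mu=M^{-1}\Omega_{P_1y}$. The square matrix $\Omega_{A_1,P_2\cup x}$ is invertible, so the system is equivalent to
$$\gamma=0,\qquad\beta\mu=0,\qquad\alpha^T=-\Omega_{A_1P_2}\,\beta M^{-1}.$$
The kernel therefore has dimension $r^2-r$. There are $2r^2+r+1$ directed edges and $(r+1)^2$ non-sibling pairs, so
$$\dim\Theta=\binom{n+1}2+r^2-r.$$
Thus the model has codimension zero, and the entries $\sigma_{uv}$ ($u\le v$) are algebraically independent.

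On the kernel, every entry of $\alpha$ or $\beta$ has the form $w^T\beta\mu'$. Here $w\ne0$, and $\mu'$ is a unit vector or a column of $M^{-1}$. The vector $\Omega_{P_1y}$ consists of $r\ge2$ indeterminates that do not occur in $M$, so $\mu'$ is not proportional to $\mu$. Hence no such entry vanishes identically on the kernel. By (F1), no edge other than $x\to y$ is identifiable.

By the proof of Lemma A.2,
$$\lambda_{xy}=\det\Sigma_{S,T\cup y}\,/\det\Sigma_{S,T\cup x},\qquad S=A_1\cup P_1,\quad T=A_2\cup P_2.$$
The row and column sets are disjoint. So these determinants are irreducible, non-proportional polynomials of degree $2r+1$ in independent variables. The denominator of any formula for $\lambda_{xy}$ given $\emptyset$ is thus a nonzero multiple of $\det\Sigma_{S,T\cup x}$.

It follows that $\mathrm{Cl}_{2r}(G_r)=\emptyset$ and that $x\to y$ lies in $\mathrm{Cl}_{2r+1}(G_r)$. Corollary 3.6(a) completes the proof. □

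**Proof of Theorem 4.2.** Deciding whether a bipartite graph contains $K_{r,r}$ is NP-complete (Garey & Johnson, 1979, problem GT24). We may assume that $r$ is at most the number of nodes. Add to the side $A_1$ one node adjacent to all of $A_2$. The new graph has the subgraph required by Lemma A.2 exactly when the old graph contains $K_{r,r}$. □
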